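\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry,float,algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{^{\mathrm T}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\opt}{opt}

\title{The approximate linearization problem for quadratic shortest paths and its complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study instances of the quadratic shortest path problem that are close to being linearizable.
Let $\delta$ be the smallest number for which some linear arc costs reproduce the quadratic cost of every path up to an error $\delta$.
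For a directed acyclic graph with $m$ arcs, we compute in deterministic polynomial time linear arc costs with error $O(\log m)\,\delta$.
This gives a path whose cost is within $O(\log m)\,\delta$ of the optimum.
The factor that follows from known results is $O(\sqrt m)$.
We show that $\sqrt m$ cannot be improved by any rule that depends linearly on the cost matrix, such as pseudo-linearization or least squares.
Finally, we prove that our factor is nearly optimal. For every $\varepsilon>0$, the factor $(\log m)^{1-\varepsilon}$ is not achievable in polynomial time, even on series-parallel graphs, unless NP has randomized quasi-polynomial time algorithms.
\end{abstract}

\section{Introduction}

The quadratic shortest path problem (QSPP) asks for an $s$-$t$ path whose characteristic vector $x$ minimizes $x\T Qx$.
The problem is NP-hard, see \cite{HS18,Rostami}.
An instance is linearizable if there is a vector $c$ with $x\T Qx=c\T x$ for all $s$-$t$ paths.
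On a directed acyclic graph (DAG), such an instance is solved by one shortest path computation.

Linearizable instances have been investigated for a number of problems, among them the quadratic assignment problem \cite{KP}, the quadratic minimum spanning tree problem \cite{CP} and the quadratic cycle cover problem \cite{dMS}.
Hu and Sotirov \cite{HS21} recognize linearizable QSPP instances on DAGs with $n$ vertices and $m$ arcs in $O(nm^3)$ time.
Their algorithm uses the pseudo-linearization vector, which is defined for every $Q$ and is a linearization vector whenever one exists.
They also use linearizable matrices to derive lower bounds for general instances.
\c{C}ela et al.~\cite{Cela23} reduce the running time to $O(m^2)$.
On digraphs with cycles the recognition problem is coNP-complete \cite{Cela21}.

These recognition results concern exact linearizability, which an arbitrarily small perturbation of $Q$ can destroy.
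In this paper we ask what remains of its algorithmic benefit after a perturbation.
Suppose that some unknown vector reproduces the cost of every path up to an error $\delta$.
How good a vector can we find efficiently?
We call this the approximate linearization problem.
It is a Chebyshev approximation problem with exponentially many constraints, and separating these constraints is as hard as the QSPP itself.

We are not aware of earlier work on this question for quadratic combinatorial problems.
The closest results concern arbitrary, nearly linear functions that are given by their values.
Chierichetti et al.~\cite{CDDK} and Feige, Feldman and Talgam-Cohen \cite{FFT} approximate such a function on $\{0,1\}^m$ with error $O(\sqrt m)\,\delta$.
With polynomially many value queries this is optimal up to a logarithmic factor \cite{CDDK}.
Lattimore, Szepesv\'ari and Weisz \cite{LSW} obtain the error $(1+\sqrt{2m})\,\delta$ on any finite subset of $\R^m$ by weighted least squares.
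Their result applies to paths, and it is the best previous guarantee that we know for our problem.

We show that for the QSPP on DAGs the right factor is logarithmic.
One linear program of polynomial size yields a vector with error $O(\log m)\,\delta$, see Theorem~\ref{thm:main}.
The value of $\delta$ need not be known.
On the other hand, a factor $(\log m)^{1-\varepsilon}$ would give randomized quasi-polynomial time algorithms for NP, see Theorem~\ref{thm:hard}.
Both results also hold for the additive error with which one can solve the QSPP.
We further prove that the pseudo-linearization vector, and every other vector that depends linearly on $Q$, loses a factor $\Omega(\sqrt m)$ in the worst case.

\medskip
Section~\ref{sec:problem} defines the problem and shows that the distance to linearizability is superadditive along paths.
Section~\ref{sec:linear} examines linear rules and linearization-based bounds.
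In Section~\ref{sec:lp} we introduce a family of linear programs, and in Section~\ref{sec:dag} we select a member of polynomial size that achieves the logarithmic factor.
Section~\ref{sec:hard} contains the hardness result, and Section~\ref{sec:concl} lists open questions.

\section{The approximate linearization problem}\label{sec:problem}

Let $G=(V,A)$ be a DAG with $m\ge2$ arcs and no parallel arcs, in which every vertex lies on an $s$-$t$ path.
We write $u\preceq v$ if there is a $u$-$v$ path, possibly without arcs.
Let $\mathcal P_{uv}$ be the set of these paths, $A_{uv}$ the set of arcs that they use, and $\mathcal P=\mathcal P_{st}$.
We identify a path with its characteristic vector, and a vector $c\in\R^m$ with the function $x\mapsto c\T x$.
Note that constant functions are linear on $\mathcal P$, since every path has exactly one arc leaving $s$.
All logarithms have base two.

Let $Q$ be a rational symmetric matrix, $f(x)=x\T Qx$ and $\opt(Q)=\min_{x\in\mathcal P}f(x)$.
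For a function $g$ on $\mathcal P$, put $\|g\|=\max_{x\in\mathcal P}|g(x)|$.

\begin{definition}
The \emph{distance to linearizability} of $Q$ is $\delta(Q)=\min_{c\in\R^m}\|f-c\|$.
A vector $c$ is an \emph{approximate linearization with factor $\rho$} if $\|f-c\|\le\rho\,\delta(Q)$.
\end{definition}

Thus $Q$ is linearizable exactly when $\delta(Q)=0$.
If $c$ has factor $\rho$ and $x$ is a shortest path with respect to $c$, then
\begin{equation}\label{eq:opt}
f(x)\le \opt(Q)+2\rho\,\delta(Q).
\end{equation}

We also need the distance between intermediate vertices. For $u\preceq v$ let
\[
\delta_{uv}=\min_{c\in\R^m}\ \max_{x\in\mathcal P_{uv}}|f(x)-c\T x| .
\]
The following dual description is standard, see \cite{CDDK} for its analogue for set functions.

\begin{lemma}\label{lem:dual}
The number $2\delta_{uv}$ is the maximum of $\E f(X)-\E f(Y)$ over all random paths $X,Y\in\mathcal P_{uv}$ with $\E X=\E Y$.
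\end{lemma}
\begin{proof}
The case $u=v$ is trivial.
Otherwise, by linear programming duality, $\delta_{uv}$ is the maximum of $\sum_x\xi_xf(x)$ subject to $\sum_x\xi_xx=0$ and $\sum_x|\xi_x|\le1$.
Summing over the arcs that leave $u$ gives $\sum_x\xi_x=0$.
Hence $\xi$ is feasible exactly when $2\xi$ is the difference of two probability distributions with the same mean.
\end{proof}

We call nonnegative numbers $(\lambda_{uv})_{u\preceq v}$ \emph{superadditive} if $\lambda_{uw}+\lambda_{wv}\le\lambda_{uv}$ whenever $u\preceq w\preceq v$.
This implies $\lambda_{pp'}\le\lambda_{uv}$ for $u\preceq p\preceq p'\preceq v$.
The next lemma is the only place where the analysis of our algorithm uses that $f$ is quadratic.

\begin{lemma}\label{lem:super}
\begin{enumerate}
\item[(a)] The numbers $\delta_{uv}$ are superadditive.
\item[(b)] Let $p\preceq p'$. Suppose that $x_1,\dots,x_k,y_1,\dots,y_k\in\mathcal P$ all begin with the same $s$-$p$ path and end with the same $p'$-$t$ path, and that $\sum_ix_i=\sum_iy_i$. Then
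$|\sum_if(x_i)-\sum_if(y_i)|\le2k\,\delta_{pp'}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Take independent optimal pairs $(X_1,Y_1)$ and $(X_2,Y_2)$ in Lemma~\ref{lem:dual} for $(u,w)$ and $(w,v)$.
Then $X_1+X_2$ and $Y_1+Y_2$ are random $u$-$v$ paths with the same mean. We have
\[
\E f(X_1+X_2)=\E f(X_1)+\E f(X_2)+2(\E X_1)\T Q(\E X_2),
\]
and the last term is the same for $Y_1+Y_2$.
So the expected costs differ by $2\delta_{uw}+2\delta_{wv}$.

(b) Let $z$ be the sum of the two common parts.
For $x'\in\mathcal P_{pp'}$ we have $f(z+x')=f(z)+2z\T Qx'+f(x')$.
Thus $f$ is within $\delta_{pp'}$ of one affine function on all $2k$ paths, and this affine function cancels in the difference.
\end{proof}

\section{Linear rules and linearization-based bounds}\label{sec:linear}

In this section we show that the existing tools do not give a factor below $\sqrt m$.
Both examples use the following \emph{switch}: two vertices joined by an arc, called the direct arc, and by a path of length two.

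\subsection{Linear rules}

A \emph{linear rule} for $G$ is a linear map $\Phi$ from quadratic forms to $\R^m$ that returns a linearization vector whenever one exists.
The pseudo-linearization of \cite{HS21} is a linear rule for every choice of the critical paths.
So is the least squares estimator of \cite{LSW}, which has factor $1+\sqrt{2m}$.
This order of magnitude is optimal for linear rules.

\begin{theorem}\label{thm:linear}
For every $N\ge2$ there is a DAG with at most $5N^2$ arcs on which no linear rule has a factor smaller than $(N-1)/4$ for all $Q$.
\end{theorem}
\begin{proof}
Take the $N\times N$ grid with arcs directed to the right and upwards, and replace every vertex $a$ by a switch with direct arc $e_a$.
The source is in the lower left corner and the target in the upper right corner.
For a vector $c$, let $\Delta_ac$ be the cost of $e_a$ minus the cost of the other path in the switch.

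Consider the $(N-1)^2$ switches $a$ outside the first row and the first column.
Each is entered by a horizontal arc $h_a$ and a vertical arc $v_a$.
The forms $H_a=x_{e_a}x_{h_a}$ and $V_a=x_{e_a}x_{v_a}$ satisfy $H_a+V_a=x_{e_a}$ on $\mathcal P$.
Therefore every linear rule has
\[
\Delta_a\Phi(H_a)+\Delta_a\Phi(V_a)=1 .
\]
After exchanging rows and columns if necessary, there is a row whose set $R$ of considered switches satisfies $\sum_{a\in R}\Delta_a\Phi(V_a)\ge(N-1)/2$.

Let $f=\sum_{a\in R}\sigma_aV_a$ with independent uniform signs $\sigma_a$, and let $c=\Phi(f)$.
A path enters the row through only one vertical arc, so $\delta(Q)\le\|f\|\le1$.
The expectation of $\sum_{a\in R}\sigma_a\Delta_ac$ is $\sum_{a\in R}\Delta_a\Phi(V_a)$.
Hence $\sum_{a\in R}|\Delta_ac|\ge(N-1)/2$ for some choice of the signs.
On the paths that traverse the entire row, $f$ vanishes, while $c$ takes two values that differ by at least $(N-1)/2$.
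Thus $\|f-c\|\ge(N-1)/4$.
\end{proof}

\subsection{The strongest linearization-based bound}

The bound $v_{LBB^*}$ of \cite{HS21} is the maximum of $\min_{x\in\mathcal P}c\T x$ over the linearization vectors $c$ of all linearizable matrices $\hat Q\le Q$, where the inequality is entrywise.
It is exact when $\delta(Q)=0$.
The random sign example that Boland et al.~\cite{Boland} use for the McCormick relaxation shows how quickly it can deteriorate.

\begin{proposition}\label{prop:lbb}
There are instances with $\opt(Q)-v_{LBB^*}\ge\Omega(\sqrt m)\,\delta(Q)>0$.
\end{proposition}
\begin{proof}
Put $k\ge7$ switches with direct arcs $e_1,\dots,e_k$ in series, and let $y_i=2x_{e_i}-1$.
Choose $Q$ such that $f=\sum_{i<j}\sigma_{ij}y_iy_j$ on $\mathcal P$.
By Hoeffding's inequality and a union bound, there are signs $\sigma_{ij}$ with $\|f\|\le k^{3/2}$.
Then $0<\delta(Q)\le k^{3/2}$ and $\opt(Q)\ge-k^{3/2}$.

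Define a linear functional $\mathcal L$ on the quadratic functions on $\mathcal P$ by $\mathcal L(1)=1$, $\mathcal L(y_i)=0$ and $\mathcal L(y_iy_j)=-\sigma_{ij}$ for $i<j$.
Every arc variable has the form $(1\pm y_i)/2$, so $\mathcal L(x_ex_{e'})\ge0$ for all arcs $e,e'$.
If $\hat Q\le Q$ has linearization vector $c$, then $\mathcal L(c\T x)\le\mathcal L(f)=-\binom k2$.
Since $\mathcal L(c\T x)$ is the average of $c\T x$ over $\mathcal P$, we obtain $v_{LBB^*}\le-\binom k2$.
\end{proof}

\section{A linear programming scheme}\label{sec:lp}

We now derive linear inequalities that a best approximation must satisfy.
They compare the cost of a subpath in different surroundings, and they contain the unknown numbers $\delta_{uv}$ as variables.

For all $u\preceq v$ fix a reference path $\pi_{uv}\in\mathcal P_{uv}$.
If $(u,v)$ is an arc, then we take this arc.
Concatenation of paths is written as juxtaposition.

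A \emph{frame} with \emph{gap} $(u,v)$, where $u\preceq v$, is a pair $\phi=(\alpha,\beta)$ of a prefix $\alpha\in\mathcal P_{su}$ and a suffix $\beta\in\mathcal P_{vt}$.
We denote the unique frame with gap $(s,t)$ by $\phi_0$.
For a function $g$ on $\mathcal P$ and $z\in\mathcal P_{uv}$, put
\[
D_\phi(g,z)=g(\alpha z\beta)-g(\alpha\pi_{uv}\beta).
\]

\begin{definition}
A \emph{step} $S$ consists of
\begin{itemize}
\item an input frame $\phi$ with some gap $(u,v)$;
\item one output frame with gap $(u,v)$, or two output frames with gaps $(u,w)$ and $(w,v)$;
\item vertices $p,p'$ such that the prefixes of all these frames begin with the same $s$-$p$ path, and their suffixes end with the same $p'$-$t$ path.
\end{itemize}
We put $d_S(g)=0$ if there is one output, and $d_S(g)=D_\phi(g,\pi_{uw}\pi_{wv})$ if there are two.
For superadditive $\lambda$ we write $\lambda(S)=\lambda_{pp'}$.
\end{definition}

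Let $\mathcal F$ be a set of frames that contains $\phi_0$.
Consider the following linear program in the variables $c$, $\lambda_{uv}$ and $\gamma^\sigma_\phi$, where $\phi\in\mathcal F$ and $\sigma\in\{-1,1\}$:
\begin{align}
\min\quad&\lambda_{st}\tag{LP}\label{eq:lp}\\
\text{s.t.}\quad&\sigma\,d_S(f-c)+\textstyle\sum_i\gamma^\sigma_{\phi_i}\le\gamma^\sigma_\phi+6\lambda(S),\label{eq:step}\\
&\sigma\,(f-c)(\pi_{st})+\gamma^\sigma_{\phi_0}\le\lambda_{st},\label{eq:root}\\
&\gamma\ge0,\qquad\lambda\text{ superadditive}.\nonumber
\end{align}
Both constraints are imposed for both signs, and \eqref{eq:step} for every step $S$ whose input $\phi$ and outputs $\phi_i$ belong to $\mathcal F$.

\begin{lemma}\label{lem:feas}
Let $\|f-c^*\|=\delta(Q)$. Then \eqref{eq:lp} has a feasible solution with $c=c^*$ and $\lambda_{uv}=\delta_{uv}$ for all $u\preceq v$.
In particular, its optimal value is at most $\delta(Q)$.
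\end{lemma}
\begin{proof}
Let $g=f-c^*$ and $\gamma^\sigma_\phi=\max_z\sigma D_\phi(g,z)$.
The choice $z=\pi_{uv}$ shows that $\gamma\ge0$.
The left-hand side of \eqref{eq:root} equals $\max_x\sigma g(x)\le\delta_{st}$.

Consider a step with two outputs, and let $z_i$ attain $\gamma^\sigma_{\phi_i}$.
The expression
\[
d_S(g)+D_{\phi_1}(g,z_1)+D_{\phi_2}(g,z_2)-D_\phi(g,z_1z_2)
\]
is the sum of $g$ over three paths minus the sum of $g$ over three paths.
The two triples have the same vector sum, so $c^*$ cancels.
All six paths agree up to $p$ and from $p'$ on.
By Lemma~\ref{lem:super}(b), the expression is at most $6\delta_{pp'}$ in absolute value, which gives \eqref{eq:step}.
For a step with one output, the same argument applies to $D_{\phi_1}(g,z_1)-D_\phi(g,z_1)$.
\end{proof}

A \emph{derivation} is a rooted tree of steps, possibly empty, of the following kind.
The input of the root is $\phi_0$, the input of every other step is an output of its parent, and different children use different outputs.

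\begin{lemma}\label{lem:sum}
Let $(c,\lambda,\gamma)$ be feasible for \eqref{eq:lp}, and let $\mathcal T$ be a derivation with all frames in $\mathcal F$. Then
\[
\Big|(f-c)(\pi_{st})+\sum_{S\in\mathcal T}d_S(f-c)\Big|\le\lambda_{st}+6\sum_{S\in\mathcal T}\lambda(S).
\]
\end{lemma}
\begin{proof}
Fix $\sigma$, and add \eqref{eq:root} and the constraints \eqref{eq:step} for $S\in\mathcal T$.
Every term $\gamma^\sigma_\phi$ on the right cancels against one on the left, and the remaining ones are nonnegative.
\end{proof}

\section{The approximate linearization algorithm on DAGs}\label{sec:dag}

We need a small set $\mathcal F$ with which every path can be cut into its arcs by a derivation with $\sum_S\lambda(S)=O(\log m)\lambda_{st}$.
Recursive halving, as in \cite{CPal}, leads to prefixes through $O(\log m)$ prescribed vertices, and hence to quasi-polynomially many frames.
To obtain polynomially many, we let a prefix pass through an arc that lies between two vertices of the path, but not necessarily on the path.
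If there are many such arcs, then one of them has a short description.
The use of random elements in this position, and their name \emph{bridges}, come from Fineman's reachability algorithm \cite{Fineman}.

\subsection{A balanced decomposition of a path}

Fix $x\in\mathcal P$. The decomposition of $x$ is used only in the analysis.
Subpaths of $x$ are assumed to have at least one arc.
For a subpath $I$ from $u$ to $v$, put $A(I)=A_{uv}$, $\vol(I)=|A_{uv}|$ and $\lambda(I)=\lambda_{uv}$.
Since $G$ is acyclic, the volume of a concatenation is at least the sum of the volumes of its parts.

We define a binary tree of subpaths, called \emph{blocks}. Its root is $x$.
A block $I$ with at least two arcs is \emph{splittable}.
We cut it at an inner vertex into a left child $I^L$ and a right child $I^R$ such that
\[
\mu(I)=\min\{\vol(I^L),\vol(I^R)\}
\]
is as large as possible. Note that $1\le\mu(I)\le\vol(I)/2$.

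\begin{lemma}\label{lem:mu}
The function $\mu$ does not increase from a block to its children.
If $J$ lies at least three generations below $I$, then $\vol(J)\le\mu(I)$. In particular, $\mu(J)\le\mu(I)/2$ if $J$ is splittable.
\end{lemma}
\begin{proof}
Let $w$ be the cut vertex of $I$.
We first show that every subpath $J$ of $I$ that avoids $w$ has volume at most $\mu(I)$.
Suppose that $J$ lies to the right of $w$.
Cutting $I$ at the first vertex of $J$ gives a left part of volume larger than $\vol(I^L)\ge\mu(I)$.
By the choice of $w$, the right part has volume at most $\mu(I)$, and it contains $J$.
The other side is symmetric.

A splittable child of $I$ has a child that avoids $w$, which proves the first statement.
Now let $I\supset I_1\supset I_2\supset I_3$ be consecutive generations.
The cut vertices of $I$ and $I_1$ are distinct, and neither is an inner vertex of $I_2$.
So $I_3$ avoids one of them, and $\vol(I_3)\le\max\{\mu(I),\mu(I_1)\}=\mu(I)$.
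\end{proof}

The \emph{class} of a splittable block $I$ is $\lfloor\log\mu(I)\rfloor$.
There are at most $\log m$ classes.
By Lemma~\ref{lem:mu}, a nested family of splittable blocks has at most three members in each class, and thus at most $3\log m$ members.

Starting from the partition $\{x\}$, we now split the blocks one at a time, in order of nonincreasing $\mu$ and with parents before children.
At every moment the \emph{current} blocks partition $x$.
The \emph{window} $W(I)$ is the union of $I$ and its at most two current neighbors at the moment when $I$ is split.
The window of a block is contained in the window of its parent.

\begin{lemma}\label{lem:window}
If $\lambda$ is superadditive, then $\sum_I\lambda(W(I))\le21\lambda_{st}\log m$, where $I$ runs over the splittable blocks.
\end{lemma}
\begin{proof}
Fix a class, and let $\Pi$ be the current partition just before the first block of this class is split.
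Every block $I$ of the class lies in some $J\in\Pi$.
The block $J$ has not yet been split and $\mu(J)\ge\mu(I)$, so $J$ is in the same class.
Hence $I$ is at most two generations below $J$, and each $J$ contains at most seven such blocks $I$.
Moreover, $W(I)$ is contained in the union $\hat J$ of $J$ and its neighbors in $\Pi$.
Taking every third $J$ divides the subpaths $\hat J$ into three families of arc-disjoint subpaths.
Thus $\sum_J\lambda(\hat J)\le3\lambda_{st}$, and the class contributes at most $21\lambda_{st}$.
\end{proof}

\subsection{The derivation of a path}

During the splitting process we keep, for every end vertex $v$ of a current block, a \emph{left list} $\Lambda(v)$ of current or former blocks.
Initially $\Lambda(s)$ is empty and $\Lambda(t)=(x)$.
When a block $I$ from $u$ to $v$ is split at $w$, we do the following:
\begin{enumerate}
\item[(i)] create $\Lambda(w)$ by appending $I^L$ to a copy of $\Lambda(u)$;
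\item[(ii)] replace the last member $I$ of $\Lambda(v)$ by $I^L,I^R$.
\end{enumerate}
No other left list is changed.
By induction, the members of $\Lambda(v)$ partition the part of $x$ before $v$, and the last member is the current block that ends at $v$.
\emph{Right lists} are defined symmetrically.

A \emph{chain to $v$} is a sequence of arcs $e_1,\dots,e_k$ that occur in this order on some $s$-$v$ path.
Its \emph{prefix} is the $s$-$v$ path that joins $s,e_1,\dots,e_k,v$ by reference paths.
Fix a linear order on $A$, and let the \emph{bridge} of a block $J$ be the first arc of $A(J)$ in this order.
The bridges of the members of $\Lambda(v)$ form a chain to $v$, so every left list defines a prefix.
In the same way every right list defines a suffix.
The frame of a current block from $u$ to $v$ consists of the prefix of the left list at $u$ and the suffix of the right list at $v$.

Splitting $I$ gives rise to at most three steps.
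One has the frame of $I$ as input and the frames of $I^L$ and $I^R$ as outputs.
For each neighbor of $I$, another one has the old frame of this neighbor as input and its new frame as output.
Their vertices $p,p'$ are specified in the next proof.
We let the parent of a step be the step that produced its input, and obtain a derivation $\mathcal T_x$.

The frames of $\mathcal T_x$ depend on the order on $A$, but the tree and the gaps do not.
For a linear function $\ell$, the number $d_S(\ell)$ depends only on the gaps: it is $0$ or $\ell\T(\pi_{uw}+\pi_{wv}-\pi_{uv})$.
The final blocks are the arcs of $x$, and these are reference paths. Therefore
\begin{equation}\label{eq:tele}
\ell\T\pi_{st}+\sum_{S\in\mathcal T_x}d_S(\ell)=\ell\T x .
\end{equation}

\begin{lemma}\label{lem:cost}
For every order on $A$ and every superadditive $\lambda$, we have $\sum_{S\in\mathcal T_x}\lambda(S)\le105\lambda_{st}\log m$.
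\end{lemma}
\begin{proof}
Consider the splitting of a block $I$ from $u$ to $v$.
For the step with two outputs, let $p$ be the head of the bridge of the left neighbor of $I$, or $p=s$ if there is no such neighbor.
By (i), the three prefixes agree up to $p$.
Choose $p'$ symmetrically. Then $\lambda(S)\le\lambda(W(I))$.

Suppose that $I$ has a right neighbor $I'$, and let $P$ be the parent of $I$.
The suffix of $I'$ does not change, so we take for $p'$ the last vertex of $I'$.
Note that $I'\subseteq W(I)\subseteq W(P)$.
Let $J$ be the member that precedes $I$ in $\Lambda(v)$, and let $p$ be the head of its bridge.
By (ii), the old and the new prefix of $I'$ agree up to $p$.
The block $I$ entered $\Lambda(v)$ when $P$ was split.
Hence $J$ is either $P^L$ or the left neighbor of $P$ at that moment, and $J\subseteq W(P)$.
If there is no $J$, then $P$ starts at $s$ and we take $p=s$.
In both cases $\lambda(S)\le\lambda(W(P))$.
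The step for the left neighbor is symmetric.

Each window is used once for its own block and at most twice for each child.
Lemma~\ref{lem:window} completes the proof.
\end{proof}

\subsection{A polynomial set of frames}

Number the arcs $1,\dots,m$ and choose a prime $\nu$ with $m\le\nu\le2m$.
For $a,b\in\{0,\dots,\nu-1\}$, order the arcs by $h(e)=(ae+b)\bmod\nu$ and break ties by their numbers.
From now on we use only these $\nu^2$ orders.
In a \emph{random order}, $(a,b)$ is uniform, so the values $h(e)$ are uniform and pairwise independent.

\begin{lemma}\label{lem:rank}
Let $\emptyset\ne B\subseteq B'\subseteq A$. In a random order, let $R$ be the position within $B'$ of the first arc of $B$.
Then $\E\log R\le\log(|B'|/|B|)+7$.
\end{lemma}
\begin{proof}
Put $\rho=|B'|/|B|$. For $y\ge1$ let $\tau=\min\{\nu,\lceil y\nu/|B|\rceil\}$.
By Chebyshev's inequality, the probability that no arc of $B$ has $h(e)<\tau$ is at most $1/y$.
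The expected number of arcs of $B'$ with $h(e)<\tau$ is at most $2y\rho$.
So this number exceeds $2y^2\rho$ with probability at most $1/y$.
Thus $\Pr[R>2y^2\rho]\le2/y$, and $\E\log(R/(2\rho))\le\int_0^\infty2\cdot2^{-z/2}\,dz<6$.
\end{proof}

Consider a chain to $v$ in which some arcs, including the last one, are marked.
The \emph{range} of a marked arc is $A_{pv}$, where $p$ is the head of the previous marked arc.
The range of an unmarked arc is $A_{pp'}$, where $p$ is the head of the previous arc and $p'$ is the tail of the next marked arc.
In both cases $p=s$ if there is no such previous arc.
The \emph{rank} of an arc is its position within its range, in the given order.

\begin{definition}
A chain is \emph{short} for an order if it has at most $15\log m$ arcs and has a marking for which the product of the ranks is at most $m^{520}$. The empty chain is short.
\end{definition}

A short chain is determined by the order, the vertex $v$, the pattern of marks and the ranks.
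Indeed, we first recover the marked arcs from left to right, and then the unmarked arcs from left to right.
The number of $k$-tuples of positive integers with product at most $M$ is at most $M^2(\sum_{R\ge1}R^{-2})^k\le2^kM^2$.
Hence there are polynomially many short chains, and they can be listed in polynomial time.

\begin{lemma}\label{lem:short}
Fix a left list at any moment of the splitting process, at a vertex $v\ne t$.
In a random order, its bridges form a short chain with probability at least $3/4$.
\end{lemma}
\begin{proof}
We may assume that $v\ne s$.
Tracing rule (i) backwards gives blocks $P_1\supsetneq\dots\supsetneq P_r$.
Here $P_1$ starts at $s$, the block $P_{i+1}$ starts at the cut vertex of $P_i$, and $v$ is the cut vertex of $P_r$.
The list consists of $r$ segments.
Segment $i$ arose from $P_i^L$ by $k=k_i\ge0$ applications of rule (ii), so it has the form
\[
N_0^L,\ N_1^L,\ \dots,\ N_{k-1}^L,\ N_k,\qquad\text{where } N_0=P_i^L \text{ and } N_{j+1}=N_j^R .
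\]
Put $P_0=x$, $\mu_i=\mu(P_i)$ for $1\le i\le r$, and $\mu_{r+1}=1$.
For $i<r$, segment $i$ was copied when $P_{i+1}$ was split, and the copy has not changed since.
The order of the splittings therefore gives, for all $i\le r$,
\begin{equation}\label{eq:order}
\mu_i\ge\mu(N_0)\ge\dots\ge\mu(N_{k-1})\ge\mu_{i+1}.
\end{equation}
By Lemma~\ref{lem:mu} we have $k_i\le3+3\log(\mu_i/\mu_{i+1})$.
So the list has at most $4r+3\log m\le15\log m$ members.

Mark the bridge of the last member of every segment.
To each member $J$ we assign a block $J'\supseteq J$, independent of the order, such that the range of the bridge of $J$ lies in $A(J')$.
In segment $i$ we can take
\[
J'=P_{i-1}\ \text{ for } J=N_k,\qquad J'=N_{j-1}\ \text{ for } J=N_j^L,
\]
where $N_{-1}=P_{i-1}$.
Indeed, each end of the range is $s$ (only if $J'=x$), the vertex $v$ (which then lies on $J'$), or an end of the bridge of a block inside $J'$.

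We next bound the product of the ratios $\vol(J')/\vol(J)$.
Let $\rho_i=\vol(P_{i-1})/\mu_{i+1}\ge1$.
The volume of a child is at least the $\mu$-value of its parent.
By \eqref{eq:order}, the ratio for $N_k$ is thus at most $\rho_i$.
The other members of segment $i$ contribute at most
\[
\prod_{j=0}^{k-1}\frac{\vol(N_{j-1})}{\mu(N_j)}\le\rho_i^4 .
\]
To see this, cancel using $\vol(N_{j-1})\le\mu(N_{j-4})$ for $j\ge4$.
At most four numerators remain, each at most $\vol(P_{i-1})$, and equally many denominators, each at least $\mu_{i+1}$.
Similarly, $\vol(P_j)\le\mu_{j-3}$ for $j\ge5$ gives $\prod_{i=1}^r\rho_i\le m^5$.
So the product of all ratios is at most $m^{25}$.

The rank of the bridge of $J$ is at most its position within $A(J')$.
By Lemma~\ref{lem:rank}, the logarithm of the product of the ranks has expectation at most $(25+7\cdot15)\log m=130\log m$.
Since this logarithm is nonnegative, the claim follows from Markov's inequality.
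\end{proof}

Call a prefix \emph{admissible} if it is the prefix of a chain that consists of an initial segment of some short chain, for some order, followed by at most two arbitrary arcs.
The two chains need not lead to the same vertex.
Admissible suffixes are defined symmetrically.
Let $\mathcal F^*$ be the set of all frames with an admissible prefix and an admissible suffix.
It contains $\phi_0$, depends only on $G$, and can be constructed in polynomial time.

A step of $\mathcal T_x$ is \emph{available} if all frames of this step and of its ancestors belong to $\mathcal F^*$.

\begin{lemma}\label{lem:avail}
In a random order, every step of $\mathcal T_x$ is available with probability at least $1/2$.
\end{lemma}
\begin{proof}
From the input of a step to one of its outputs, the left list stays the same, gains one member at the end, or has its last member replaced by two.
Hence a member that is not last keeps its place in all later lists along a branch of $\mathcal T_x$.
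Let $\Lambda$ be the left list of the input of a step $S$.
It follows that every left list of $S$ or of an ancestor of $S$ is an initial segment of $\Lambda$ followed by at most two members.
If the bridges of $\Lambda$ form a short chain, then all these prefixes are admissible.
Now apply Lemma~\ref{lem:short} and its mirror image for right lists.
\end{proof}

\subsection{The algorithm and its guarantee}

We can now state the algorithm and prove our main result.

\begin{algorithm}[H]
\caption{Approximate linearization of the QSPP on DAGs}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} A DAG $G$ with source $s$ and target $t$, and a cost matrix $Q$.
\State \textbf{Output:} A cost vector $c$.
\State Fix the reference paths $\pi_{uv}$.
\State For each of the $\nu^2$ orders, list the short chains of $G$ and of the reversed graph.
\State Form the set of frames $\mathcal F^*$.
\State Compute an optimal solution $(c,\lambda,\gamma)$ of \eqref{eq:lp} with $\mathcal F=\mathcal F^*$, and return $c$.
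\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Algorithm~\ref{alg} is deterministic, runs in polynomial time, and returns a vector $c$ with
\[
\max_{x\in\mathcal P}|x\T Qx-c\T x|\le(7+3780\log m)\,\delta(Q).
\]
\end{theorem}
\begin{proof}
The linear program has polynomial size, since $\mathcal F^*$ has.
Let $c^*$ be as in Lemma~\ref{lem:feas}, put $\ell=c^*-c$, and fix $x\in\mathcal P$.
Let $a_S$ be the probability that the step $S\in\mathcal T_x$ is available.
It lies in $[1/2,1]$ and does not increase from a step to its children.

For $1\le y\le2$ let $\mathcal T(y)=\{S\in\mathcal T_x: 1/a_S\le y\}$.
This set is closed under taking ancestors and does not depend on the order.
For every order, its available steps form a derivation with frames in $\mathcal F^*$.
We apply Lemmas~\ref{lem:sum} and~\ref{lem:cost} to this derivation twice: with the computed solution and with the solution of Lemma~\ref{lem:feas}.
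Both have $\lambda_{st}\le\delta(Q)$.
Since $\ell=(f-c)-(f-c^*)$, we obtain
\[
\Big|\ell\T\pi_{st}+\sum_{S\in\mathcal T(y)\text{ available}}d_S(\ell)\Big|\le M,
\qquad M=2(1+630\log m)\,\delta(Q).
\]
The numbers $d_S(\ell)$ do not depend on the order. Taking expectations shows that
\[
\Psi(y)=\ell\T\pi_{st}+\sum_{S\in\mathcal T(y)}a_S\,d_S(\ell)
\]
satisfies $|\Psi(y)|\le M$.
A step $S$ belongs to $\mathcal T(y)$ for $y$ in an interval of length $2-1/a_S$ that ends at $2$.
Together with \eqref{eq:tele} this gives
\[
2\Psi(2)-\int_1^2\Psi(y)\,dy=\ell\T\pi_{st}+\sum_{S\in\mathcal T_x}d_S(\ell)=\ell\T x .
\]
Thus $|\ell\T x|\le3M$, and $|f(x)-c\T x|\le\delta(Q)+3M$.
\end{proof}

By \eqref{eq:opt}, the theorem has the following consequence.

\begin{corollary}\label{cor:opt}
For every QSPP instance on a DAG, a path of cost at most $\opt(Q)+O(\log m)\,\delta(Q)$ can be computed in polynomial time.
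\end{corollary}

\section{The hardness of approximate linearization}\label{sec:hard}

In this section we show that the exponent of the logarithm in Theorem~\ref{thm:main} and Corollary~\ref{cor:opt} is optimal.
Quasi-polynomial means $2^{(\log N)^{O(1)}}$ for input size $N$.

\begin{theorem}\label{thm:hard}
Let $0<\varepsilon<1$. Suppose that a quasi-polynomial time algorithm solves one of the following problems for all series-parallel DAGs and all $Q\ge0$:
\begin{enumerate}
\item[(a)] find an approximate linearization with factor $O((\log m)^{1-\varepsilon})$;
\item[(b)] find a path of cost at most $\opt(Q)+O((\log m)^{1-\varepsilon})\,\delta(Q)$.
\end{enumerate}
Then every problem in NP has a randomized quasi-polynomial time algorithm.
\end{theorem}

As in the reduction of Halperin and Krauthgamer \cite{HK}, we nest two-prover games to a polylogarithmic depth $L$.
Here the difficulty is to keep $\delta(Q)$ bounded although each of the $L$ levels is nonlinear.
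We arrange that a wrong answer in one game makes almost all games below it almost impossible to win.
The cost of such a game is nearly constant, and therefore nearly linear.

\subsection{Games for claims}

The games are obtained by standard methods: arithmetization \cite{BFL}, Shen's degree reduction \cite{Shen}, and the following results.
\begin{itemize}
\item Valiant and Vazirani \cite{VV}: NP reduces in randomized polynomial time to distinguishing 3-CNF formulas with exactly one satisfying assignment from unsatisfiable ones.
\item Rubinfeld and Sudan \cite{RS}: Let $\F$ be a prime field with $|\F|>2KD$. Every polynomial $g:\F^K\to\F$ of total degree at most $D$ satisfies
\begin{equation}\label{eq:ldt}
\sum_{i=0}^{D+1}(-1)^i\binom{D+1}{i}g(z+ih)=0
\end{equation}
for all $z,h\in\F^K$. If a function violates \eqref{eq:ldt} for a fraction $\eta\le1/(2(D+2)^2)$ of the pairs, then it differs from such a polynomial on at most a fraction $2\eta$ of the points.
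\item Raz \cite{Raz}, in the form of Holenstein \cite{Hol}: If a two-prover game has value at most $1-\eta$ and $\Sigma$ pairs of answers, then its $r$-fold parallel repetition has value at most $\exp(-\Omega(\eta^3r/\log\Sigma))$.
\end{itemize}

Let $\psi$ be a 3-CNF formula with at most one satisfying assignment.
After adding variables whose values are forced, we may assume that it has $N=2^k$ variables indexed by $\{0,1\}^k$, and that $N$ is large.
We also add the clause $v\vee\bar v\vee\bar v$ for every variable $v$.
Put $K=3k+3$ and $D=2K$, and let $\F$ be a prime field with $N\le|\F|\le2N$.

We write points of $\F^K$ as $z=(z^1,z^2,z^3,b_1,b_2,b_3)$ with $z^j\in\F^k$.
A clause is a point of $\{0,1\}^K$, and it is satisfied if variable $z^j$ has value $b_j$ for some $j$.
Let $\hat\psi$ be the multilinear extension of the indicator function of the clauses.
Define $(L_ig)(z)=(1-z_i)\,g(z|_{z_i=0})+z_i\,g(z|_{z_i=1})$.
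Consider the following identities for a tuple $U=(a,g_0,\dots,g_K)$ of polynomials on $\F^K$ of total degree at most $D$:
\begin{equation}\label{eq:system}
\begin{gathered}
a=L_ia\quad(i\le k),\qquad a=a|_{z_i=0}\quad(i>k),\\
g_0(z)=\hat\psi(z)\prod_{j=1}^3\big(a(z^j,0)-b_j\big),\qquad g_i=L_ig_{i-1}\quad(1\le i\le K),\qquad g_K=0 .
\end{gathered}
\end{equation}
The first line says that $a$ is multilinear in the first $k$ coordinates and independent of the others.
The second line determines all $g_i$ from $a$, with degrees at most $K+3k\le D$, and says that $g_0$ vanishes on $\{0,1\}^K$.
The added clauses then force $a$ to be Boolean on $\{0,1\}^k$.
So the solutions of \eqref{eq:system} correspond bijectively to the satisfying assignments.
If there is a solution, we denote it by $U^*$.

A \emph{claim} is a pair $(z,y)\in\F^K\times\F^{K+2}$.
It is \emph{true} if $U^*$ exists and $U^*(z)=y$, and false otherwise.
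We also allow the \emph{empty claim}, which is true exactly when $U^*$ exists.

\begin{lemma}\label{lem:game}
For every claim $\kappa$ one can construct in quasi-polynomial time a two-prover game $\Gamma_\kappa$ with the following properties.
\begin{enumerate}
\item[(a)] Every question specifies a list of at most $q=(\log N)^{O(1)}$ points of $\F^K$, and an answer is a corresponding list of values in $\F^{K+2}$.
\item[(b)] If $\kappa$ is true, then answering with the values of $U^*$ always wins.
\item[(c)] If $\kappa$ is false, then every strategy wins with probability at most $1/N$.
\end{enumerate}
\end{lemma}
\begin{proof}
We first describe a test for a table $\tilde U:\F^K\to\F^{K+2}$.
It picks random $z,h\in\F^K$ and checks \eqref{eq:ldt} for all components.
It then checks the identities \eqref{eq:system} at $z$, and the claim $\kappa$ if it is not empty.
These last checks need the values at $O(K)$ points $z'$.
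Each of them is computed by \eqref{eq:ldt} from $\tilde U(z'+h),\dots,\tilde U(z'+(D+1)h)$.
The test reads $O(K^2)$ entries, each at a uniformly distributed point.
If $\kappa$ is true, then $U^*$ always passes.

Suppose that some table fails with probability at most $K^{-5}$.
By the theorem of Rubinfeld and Sudan, it differs from a tuple $U$ of polynomials of degree at most $D$ on a fraction $O(K^{-4})$ of the points.
With probability $1-O(K^{-2})$, the test reads only values of $U$ and accepts.
So $U$ satisfies the claim, and it satisfies every identity at more than half of the points.
The identities have degree at most $7K<|\F|/2$, so they hold identically by the Schwartz--Zippel lemma.
Thus $U=U^*$ and $\kappa$ is true.

In the basic game, the first prover receives $(z,h)$ and supplies all entries that the test reads.
The second prover receives one of these points, chosen uniformly, and supplies its entry.
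They win if the test accepts the first answer and the two answers agree.
A strategy of the second prover is a table, so for a false claim the value is at most $1-\Omega(K^{-7})$.
The answers have $K^{O(1)}$ bits.
Hence $K^{O(1)}$ parallel repetitions give the required game.
\end{proof}

\subsection{The reduction}

We regard the questions of the two provers as distinct.
Let $\omega(i)$ be half the probability that question $i$ is asked in $\Gamma_\kappa$, so that $\sum_i\omega(i)=1$.

We combine several claims into one by passing a curve through their points, as in \cite{LFKN}.
Let $\kappa=(z_0,y_0)$, and let $z_1,\dots,z_l$ be the points of a question of $\Gamma_\kappa$.
Let $\zeta:\F\to\F^K$ be a polynomial curve of degree at most $l$ with $\zeta(j)=z_j$ for $0\le j\le l$.
A \emph{label} of the question is a polynomial map $\theta:\F\to\F^{K+2}$ of degree at most $lD$ with $\theta(0)=y_0$.
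For the empty claim we omit the conditions at $0$.
The label gives the answer $(\theta(1),\dots,\theta(l))$, and it \emph{spawns} the claims $(\zeta(\tau),\theta(\tau))$ for $\tau\in\F$.

A label is \emph{correct} if $U^*$ exists and $\theta=U^*\circ\zeta$.
A question has a correct label if and only if $\kappa$ is true.
A correct label spawns only true claims.
Any other label spawns a true claim for at most a fraction $\eta=qD/|\F|$ of the values $\tau$.

We now define series-parallel graphs $G_j(\kappa)$. The graph $G_0(\kappa)$ is a single arc.
For $j\ge1$, every label of every question of $\Gamma_\kappa$ gets its own branch.
The branch consists of a \emph{label arc}, followed in series by copies of $G_{j-1}(\kappa')$ for the $|\F|$ spawned claims $\kappa'$.
We put the branches of each question in parallel, and the questions in series. The result is $G_j(\kappa)$.

Let $G=G_L(\kappa_0)$ for the empty claim $\kappa_0$, where $L=\lceil(\log N)^{C}\rceil$ and the constant $C$ is chosen below.
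The copies of graphs $G_{L-j}(\kappa)$ that occur in the construction are the \emph{cells of depth $j$}.
A cell is true or false according to its claim.
The cell $G$ has weight $1$.
If a cell has weight $w$, then the cells of the next depth in the branches of its question $i$ have weight $w\,\omega(i)/|\F|$.
For every $s$-$t$ path and every $j$, the traversed cells of depth $j$ have total weight $1$.

In each traversed cell of depth $j<L$, a path $x$ selects one label per question, and thus a strategy for the game of that cell.
Let $f_j(x)$ be the weighted sum of the losing probabilities of these strategies.
The losing probability in a cell is a nonnegative combination of products of two of its label arcs, and these products vanish if the cell is not traversed.
Therefore
\[
f(x)=\sum_{j=0}^{L-1}f_j(x)=x\T Qx
\]
for a matrix $Q\ge0$.
There is a constant $C_0$, independent of $C$, such that $\log m\le L(\log N)^{C_0}$.
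The instance can be constructed in quasi-polynomial time.
For large $N$ we have $L\le N$ and $L\eta\le1$.

\begin{lemma}\label{lem:gap}
If $\psi$ is unsatisfiable, then $\opt(Q)\ge L-1$.
If $\psi$ has exactly one satisfying assignment, then $\opt(Q)=0$ and $\delta(Q)\le4$.
\end{lemma}
\begin{proof}
In the first case all cells are false, so $f_j(x)\ge1-1/N$ for all $j$ and $x$.

In the second case, the path that always selects correct labels traverses only true cells and has cost $0$.
To bound $\delta(Q)$, let $u_j(x)$ be the total weight of the false cells of depth $j$ that $x$ traverses, for $0\le j\le L$.
This is a linear function of $x$, because a cell is traversed exactly when one of its first arcs is used.
For $j<L$, let $\beta_j(x)$ be the sum of $w\,\omega(i)$ over all traversed true cells of depth $j$, with weight $w$, and all their questions $i$ for which $x$ selects an incorrect label.

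In a false cell the losing probability is between $1-1/N$ and $1$.
In a true cell the game is lost only if one of the two questions has an incorrect label. Hence
\begin{equation}\label{eq:level}
-1/N\le f_j(x)-u_j(x)\le2\beta_j(x).
\end{equation}
All labels in a false cell are incorrect. Since $u_j+\beta_j\le1$, we obtain
\[
u_{j+1}\ge(1-\eta)(u_j+\beta_j)\ge u_j+\beta_j-\eta .
\]
Summing over $j$ gives $\sum_{j<L}\beta_j\le1+L\eta\le2$.
By \eqref{eq:level}, the linear function $u=\sum_{j<L}u_j$ satisfies $-1\le f-u\le4$ on $\mathcal P$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
By \eqref{eq:opt} it suffices to consider (b).
Choose $C>C_0/\varepsilon$. Then $(\log m)^{1-\varepsilon}\le L^{1-\varepsilon}(\log N)^{C_0}=o(L)$.
If $\psi$ has exactly one satisfying assignment, then by Lemma~\ref{lem:gap} the assumed algorithm returns a path of cost $o(L)$.
If $\psi$ is unsatisfiable, then every path costs at least $L-1$.
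So we can distinguish the two cases in quasi-polynomial time, and the theorem of Valiant and Vazirani completes the proof.
\end{proof}

\section{Conclusions}\label{sec:concl}

We have determined how well nearly linearizable QSPP instances on DAGs can be linearized and solved.
Algorithm~\ref{alg} loses a factor $O(\log m)$ against the best linear approximation, see Theorem~\ref{thm:main}.
By Theorem~\ref{thm:hard}, the exponent of the logarithm cannot be lowered unless NP has randomized quasi-polynomial time algorithms.
Theorem~\ref{thm:linear} and Proposition~\ref{prop:lbb} show that the pseudo-linearization vector and the strongest linearization-based bound, although exact on linearizable instances, can lose a factor $\Omega(\sqrt m)$.

Our result is a statement about complexity.
The degree of the polynomial running time is very large, and we have not tried to reduce the constants.
Also, the algorithm gives a lower bound on $\delta(Q)$ but no upper bound.
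Since \eqref{eq:lp} is valid for every set of frames, one may ask how it performs when frames are generated only as needed.
It also remains open whether the factor $o(\log m)$ is achievable, and what the best factor is for costs of higher order and for other binary quadratic problems, such as the quadratic minimum spanning tree problem on general graphs.

\begin{thebibliography}{99}

\bibitem{BFL} L.~Babai, L.~Fortnow, and C.~Lund.
Non-deterministic exponential time has two-prover interactive protocols.
\emph{Computational Complexity}, 1:3--40, 1991.

\bibitem{Boland} N.~Boland, S.~S. Dey, T.~Kalinowski, M.~Molinaro, and F.~Rigterink.
Bounding the gap between the McCormick relaxation and the convex hull for bilinear functions.
\emph{Mathematical Programming}, 162:523--535, 2017.

\bibitem{Cela21} E.~\c{C}ela, B.~Klinz, S.~Lendl, J.~B. Orlin, G.~J. Woeginger, and L.~Wulf.
Linearizable special cases of the quadratic shortest path problem.
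In \emph{Graph-Theoretic Concepts in Computer Science}, pages 245--256, 2021.

\bibitem{Cela23} E.~\c{C}ela, B.~Klinz, S.~Lendl, G.~J. Woeginger, and L.~Wulf.
A linear time algorithm for linearizing quadratic and higher-order shortest path problems.
In \emph{Proceedings of IPCO}, 2023. arXiv:2303.00569.

\bibitem{CPal} C.~Chekuri and M.~P\'al.
A recursive greedy algorithm for walks in directed graphs.
In \emph{Proceedings of FOCS}, 2005.

\bibitem{CDDK} F.~Chierichetti, A.~Das, A.~Dasgupta, and R.~Kumar.
Approximate modularity.
In \emph{Proceedings of FOCS}, 2015.

\bibitem{CP} A.~\'Custi\'c and A.~P. Punnen.
A characterization of linearizable instances of the quadratic minimum spanning tree problem.
\emph{Journal of Combinatorial Optimization}, 35:436--453, 2018.

\bibitem{FFT} U.~Feige, M.~Feldman, and I.~Talgam-Cohen.
Approximate modularity revisited.
\emph{SIAM Journal on Computing}, 49:67--97, 2020.

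\bibitem{Fineman} J.~T. Fineman.
Nearly work-efficient parallel algorithm for digraph reachability.
In \emph{Proceedings of STOC}, 2018. arXiv:1711.01700.

\bibitem{HK} E.~Halperin and R.~Krauthgamer.
Polylogarithmic inapproximability.
In \emph{Proceedings of STOC}, 2003.

\bibitem{Hol} T.~Holenstein.
Parallel repetition: simplification and the no-signaling case.
\emph{Theory of Computing}, 5:141--172, 2009.

\bibitem{HS18} H.~Hu and R.~Sotirov.
Special cases of the quadratic shortest path problem.
\emph{Journal of Combinatorial Optimization}, 35:754--777, 2018.

\bibitem{HS21} H.~Hu and R.~Sotirov.
The linearization problem of a binary quadratic problem and its applications.
\emph{Annals of Operations Research}, 307:229--249, 2021. arXiv:1802.02426.

\bibitem{KP} S.~N. Kabadi and A.~P. Punnen.
An $O(n^4)$ algorithm for the QAP linearization problem.
\emph{Mathematics of Operations Research}, 36:754--761, 2011.

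\bibitem{LSW} T.~Lattimore, C.~Szepesv\'ari, and G.~Weisz.
Learning with good feature representations in bandits and in RL with a generative model.
In \emph{Proceedings of ICML}, 2020. arXiv:1911.07676.

\bibitem{LFKN} C.~Lund, L.~Fortnow, H.~Karloff, and N.~Nisan.
Algebraic methods for interactive proof systems.
\emph{Journal of the ACM}, 39:859--868, 1992.

\bibitem{dMS} F.~de Meijer and R.~Sotirov.
The quadratic cycle cover problem: special cases and efficient bounds.
\emph{Journal of Combinatorial Optimization}, 39:1096--1128, 2020.

\bibitem{Raz} R.~Raz.
A parallel repetition theorem.
\emph{SIAM Journal on Computing}, 27:763--803, 1998.

\bibitem{Rostami} B.~Rostami, A.~Chassein, M.~Hopf, D.~Frey, C.~Buchheim, F.~Malucelli, and M.~Goerigk.
The quadratic shortest path problem: complexity, approximability, and solution methods.
\emph{European Journal of Operational Research}, 268:473--485, 2018.

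\bibitem{RS} R.~Rubinfeld and M.~Sudan.
Robust characterizations of polynomials with applications to program testing.
\emph{SIAM Journal on Computing}, 25:252--271, 1996.

\bibitem{Shen} A.~Shen.
IP = PSPACE: simplified proof.
\emph{Journal of the ACM}, 39:878--880, 1992.

\bibitem{VV} L.~G. Valiant and V.~V. Vazirani.
NP is as easy as detecting unique solutions.
\emph{Theoretical Computer Science}, 47:85--93, 1986.

\end{thebibliography}
\end{document}
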